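# The Price of EF1 for Nash Welfare under Two-Sided Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A social commerce platform gives each of its $m$ re-sellers a list of distinct products from a catalog of size $n$. Both the list lengths and the number of lists containing each product are bounded above and below. Without such constraints, maximizing Nash social welfare yields envy-freeness up to one item (EF1). Gupta et al. showed that this implication fails under *two-sided cardinality constraints*. They left open whether EF1 can always be achieved, and optimized Nash welfare instead.

We show that a platform can have exact EF1 together with high Nash welfare. For nonnegative additive utilities and common list-length bounds, every feasible instance has a feasible EF1 allocation with at least $4/7$ of the optimal Nash welfare. As $n/m\to0$, the guarantee improves to $e^{-1/e}\approx0.692$, and this constant is best possible. Both guarantees follow from a stronger theorem. *Any* feasible allocation can be made EF1, without changing any product's exposure, so that the loss factors of the re-sellers who become worse off sum to at most $m+O(\min\{m,n\})$. The proof uses a fixed point and does not give a polynomial-time algorithm.

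**Keywords:** Social Commerce, Fair Division, Two-Sided Constraints, Nash Social Welfare, EF1, Price of Fairness

## 1 Introduction

On a social commerce platform, re-sellers earn money by promoting products to people they know. The platform's recommendations determine what each re-seller can earn and how widely each product is seen. Gupta et al. [13] modeled this as fair division with two-sided cardinality constraints. The user interface restricts the length of each list, and agreements with producers restrict the exposure of each product.

For unconstrained goods, one rule serves two purposes: a maximum Nash welfare allocation is also EF1 [6]. Gupta et al. found that under their constraints the Nash optimum can violate EF1 and round robin can fail. Lacking a guarantee that EF1 is attainable, they adopted Nash welfare alone. This leaves a basic question: *can the platform insist on EF1, and how much Nash welfare must it then give up?*

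Three obstacles stand in the way.

- *Lower bounds.* Upper bounds can be absorbed into subadditive valuations, for which EF1 is compatible with half of the optimal Nash welfare [2]. That reduction discards items, which minimum list lengths and minimum exposures forbid.
- *Exact fairness.* The constrained Nash optimum is $\frac12$-EF1, and no better factor holds for it in general [10].
- *Efficiency does not imply high Nash welfare.* Without constraints, market prices give EF1, fractional Pareto optimality and high Nash welfare at once [1]. With constraints, the first two properties can force an unbounded loss in the third (Proposition 2).

Our contributions, all for nonnegative additive utilities, are as follows.

- **Making any allocation EF1:** Every feasible allocation can be replaced by a feasible EF1 allocation with the same exposures and a bounded sum of individual loss factors. The leading term of the bound is optimal, and so is the order of its additive term (§3.1).
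- **Nash welfare:** EF1 never costs more than a factor $7/4$. When re-sellers far outnumber products, the worst-case factor tends to exactly $e^{1/e}\approx1.445$ (§3.2). The dataset of [13], for instance, has about forty re-sellers per product.
- **A market with personal prices:** We build a market around the given allocation. Price caps protect the original holders of expensive products, and surcharges stop almost everyone from overspending. Its equilibrium can be rounded without violating any constraint (§4).

## 2 Product Allocation with Two-Sided Constraints

### 2.1 Utilities and Constraints

We use the model of [13]. There are $m$ re-sellers and a set $P$ of $n$ products. Re-seller $i$ has utility $W_{i,j}\ge0$ for product $j$, and $U_i(S)=\sum_{j\in S}W_{i,j}$. An allocation is a tuple $A=(A_1,\dots,A_m)$ of subsets of $P$. The *exposure* of product $j$ is $r_j(A)=|\{i:j\in A_i\}|$. We write $S-j$ for $S\setminus\{j\}$, and $x(S)$ for $\sum_{j\in S}x_j$.

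**Definition 1 (Feasibility).** Given integers $0\le L_1\le L_2\le n$ with $L_2\ge1$, and $0\le R_1\le R_2$, an allocation is *feasible* if
$$L_1\le|A_i|\le L_2\quad\text{for all }i,\qquad R_1\le r_j(A)\le R_2\quad\text{for all }j.$$

We assume that a feasible allocation exists. Throughout, let
$$N=n+L_2-L_1 .$$
Thus $N\le2n$, and $N=n$ when all lists have the same length.

### 2.2 Fairness and Welfare

**Definition 2 (EF1).** An allocation is *EF1* if, for all $i,k$ with $A_k\ne\emptyset$, some $j\in A_k$ satisfies $U_i(A_i)\ge U_i(A_k-j)$. Allowing the removal of up to $t$ products gives EF$t$.

**Definition 3 (Nash social welfare).** Let $\mathrm{NSW}(A)=\big(\prod_iU_i(A_i)\big)^{1/m}$, and let $\mathrm{OPT}$ be its maximum over feasible allocations. When $\mathrm{OPT}>0$, the *price of EF1* is $\mathrm{OPT}$ divided by the largest Nash welfare of a feasible EF1 allocation.

## 3 EF1 and Nash Welfare under Cardinality Constraints

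### 3.1 Making an Allocation EF1

Suppose the platform has chosen a feasible allocation $O$, by any criterion. Our main theorem bounds what the re-sellers lose when EF1 is imposed.

**Theorem 1.** *For every feasible allocation $O$, there is a feasible allocation $A$ with $r_j(A)=r_j(O)$ for all $j$ and with the following properties.*

*(a) $A$ is EF1. Moreover, each nonempty $A_k$ contains a single product $f_k$ such that $U_i(A_i)\ge U_i(A_k-f_k)$ for all $i$.*

*(b) Let $G=\{i:U_i(A_i)<U_i(O_i)\}$. Then $U_i(A_i)>0$ for all $i\in G$, and*
$$\sum_{i\in G}\frac{U_i(O_i)}{U_i(A_i)}\;\le\;m+\min\{m-|G|,\;N\}.\tag{1}$$

*Proof.* See §4.5. ∎

In particular, for every $t>1$, at most $(m+N)/t$ re-sellers lose a factor of $t$ or more. Since exposures are preserved, the theorem also holds with product-specific bounds, or with any other restriction on the exposure vector.

The bound $m+N$ cannot be improved except for the coefficient of $N$.

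**Proposition 1.** *For all integers $s,t\ge1$, there is an instance with $m=3s+2t$ and $N=12s+4$, and a feasible allocation $O$, with the following property. For every EF1 allocation with the same exposures as $O$, the left side of (1) is at least $m+N/48$. (A zero denominator counts as an infinite ratio.)*

*Proof.* See Appendix B. ∎

### 3.2 Nash Social Welfare

**Theorem 2.** *Every feasible instance has a feasible EF1 allocation $A$ with*
$$\mathrm{NSW}(A)\;\ge\;\max\Big\{\frac47,\;e^{-(1+N/m)/e}\Big\}\cdot\mathrm{OPT}.$$

*Proof.* Apply Theorem 1 to a Nash-optimal allocation $O$. We may assume $\mathrm{OPT}>0$ and $G\ne\emptyset$. Let $\alpha=|G|/m$, and let $y$ be the average of the ratios in (1). Re-sellers outside $G$ lose nothing, so the AM–GM inequality and (1) give
$$\ln\frac{\mathrm{OPT}}{\mathrm{NSW}(A)}\le\alpha\ln y,\qquad \alpha y\le\min\Big\{2-\alpha,\;1+\frac Nm\Big\}.$$
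Since $\ln y\le y/e$, we have $\alpha\ln y\le(1+N/m)/e$.

For the other bound, use $\ln y\le\ln y_0-1+y/y_0$ with $y_0=3.58$:
$$\alpha\ln y\le\frac2{y_0}+\alpha\Big(\ln y_0-1-\frac1{y_0}\Big).$$
The bracket is negative, because $\ln y_0<1.276$ and $1/y_0>0.279$. Finally, $2/y_0<0.559<\ln(7/4)$. ∎

The constant $e^{-1/e}$ cannot be improved, however many re-sellers there are, even if EF1 is relaxed to EF$t$.

**Theorem 3.** *For every $\eta>0$ and $t\ge1$, there are integers $b$ and $L$ such that the following holds for every $R\ge1$. Some feasible instance with $m=bR$, $n=bL$, $L_1=L_2=L$ and $R_1=R_2=R$ has $\mathrm{OPT}>0$, and all its feasible EF$t$ allocations have Nash welfare at most $(e^{-1/e}+\eta)\,\mathrm{OPT}$.*

*Proof.* See Appendix B. ∎

In Theorem 3, the ratio $N/m=L/R$ can be made arbitrarily small. Combining the two theorems gives the following.

**Corollary 1.** *For every $\nu>0$, the supremum of the price of EF1 over instances with $N\le\nu m$ lies between $e^{1/e}$ and $\min\{7/4,\,e^{(1+\nu)/e}\}$. It tends to $e^{1/e}$ as $\nu\to0$.*

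For example, consider a single market with the overall dimensions of the dataset in [13]: $531{,}933$ re-sellers, $13{,}178$ products, and lists of equal length. Its price of EF1 is below $1.46$, whatever the utilities.

These guarantees also apply to an optimization-based rule. Take any exact program for constrained Nash welfare in binary assignment variables $x_{i,j}$. Add continuous variables $y_{k,j}$ and, for all $i,k,j$, the constraints
$$0\le y_{k,j}\le x_{k,j},\qquad\sum_jy_{k,j}\le1,\qquad\sum_jW_{i,j}x_{i,j}\ge\sum_jW_{i,j}(x_{k,j}-y_{k,j}).$$
Every solution is EF1, and the allocation of Theorem 1 is a solution by part (a). So the augmented program is always feasible, has no new integer variables, and meets the bound of Theorem 2.

### 3.3 Fractional Pareto Optimality

A feasible allocation is *fractionally Pareto optimal* (fPO) if it is not Pareto dominated by any matrix in $[0,1]^{m\times n}$ that obeys the row and column bounds. Theorem 2 cannot be strengthened to include fPO, with any positive constant.

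**Proposition 2.** *For every $L\ge3$, there is an instance with two re-sellers, $L_1=L_2=L$ and $R_1=R_2=1$ in which every feasible EF1 and fPO allocation has Nash welfare at most $(2/\sqrt L)\,\mathrm{OPT}$.*

*Proof.* See Appendix B. ∎

## 4 Proposed Market

We prove Theorem 1 by designing a market in which each re-seller has a budget of one, which she may exceed by one product. This yields EF1. To control welfare, we let prices depend on the re-seller in two ways.

First, a re-seller can keep any product of $O_i$ at a capped price. This bounds her loss in terms of the capped cost of $O_i$. Second, almost every re-seller faces a prohibitive surcharge on everything outside $O_i$ and one favorite affordable list. She then spends at most about one unit more than the cost of $O_i$. Adding up these two statements gives (1).

### 4.1 Equal Lists and Their Costs

Let $L=L_2$. Add $L_2-L_1$ dummy products of zero utility, and pad each $O_i$ to size $L$ with distinct dummies. From now on, $P$ includes the dummies, so $|P|=N$.

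It suffices to find lists of size $L$ that have the padded exposures and satisfy (a) and (b). Deleting the dummies then leaves between $L_1$ and $L_2$ products in each list and changes no utility. If $f_k$ is a dummy, nobody envies $k$, and any real product of $A_k$ can replace it. We also rescale utilities so that $U_i(P)\le1$ for all $i$.

**Definition 4 (Cost).** A price vector $\pi\in\mathbb R^P$ is *centered* if its $L$-th smallest entry is $0$. A set $S$ *pays for* $j$ if either $\pi_j>0$ and $j\in S$, or $\pi_j<0$ and $j\notin S$. The *cost* of $S$ is
$$c_\pi(S)=\sum_{j:\;S\text{ pays for }j}|\pi_j|\;=\;\pi(S)+\sum_{j\in P}\max\{-\pi_j,0\}.\tag{2}$$

Costs are nonnegative. Being centered and paying for a product depend only on the signs of $\pi$. If $\pi$ is centered, the set of the $L-1$ cheapest products and the set of the $L$ cheapest products both have cost zero.

Given a centered $\pi$ and a weight $w\ge0$, re-seller $i$ assigns product $j$ the *score* $wW_{i,j}-\pi_j$. Call a set *top* if it has maximum total score among sets of its size. If $S$ is top and $|S|=|S'|\in\{L-1,L\}$, then
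$$w\big(U_i(S')-U_i(S)\big)\le c_\pi(S')-c_\pi(S).\tag{3}$$
Taking $S'$ of cost zero gives
$$c_\pi(S)\le w\,U_i(S).\tag{4}$$

### 4.2 Rounding

Let $\Delta=\{x\in[0,1]^P:x(P)=L\}$, and let $T_\theta=\{j:\pi_j>\theta\}$. A *$\pi$-rounding* of $x\in\Delta$ is a set $S$ of size $L$ such that
$$\lfloor x(T)\rfloor\le|S\cap T|\le\lceil x(T)\rceil$$
whenever $T$ is a singleton or one of the sets $T_\theta$. The next lemma is standard [5, 19].

**Lemma 1.** *Suppose $x_1,\dots,x_m\in\Delta$ sum to an integer vector $r$. For any $\pi_1,\dots,\pi_m$, there is an allocation with exposure vector $r$ in which each $A_i$ is a $\pi_i$-rounding of $x_i$.*

*Proof.* See Appendix A. ∎

A *state* is a triple $(x,\sigma,\pi)\in\mathbb R^{3N}$ in which $\pi$ is centered and $x$ maximizes $\sigma\cdot x$ over $\Delta$. We regard $\sigma$ as the score vector. The next lemma supplies a budget condition that survives rounding.

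**Lemma 2.** *The set of states is the union of two closed sets, $\mathsf{Low}$ and $\mathsf{High}$, with the following property. For every state $(x,\sigma,\pi)$, every $\pi$-rounding $S$ of $x$ contains products $f$ and $\ell$ such that:*

1. *$S$ and $S-\ell$ are top;*
2. *if the state is in $\mathsf{Low}$, then $c_\pi(S-f)\le1$;*
3. *if the state is in $\mathsf{High}$, then $c_\pi(S-\ell)\ge1$.*

*Proof.* See Appendix A. ∎

### 4.3 Personal Prices

Fix $\varepsilon\in(0,1)$. Everything in this subsection is a function of a market price vector $q\in\mathbb R^P$.

**Common cost.** Subtract the $L$-th smallest entry of $q$ from every entry to obtain a centered vector $p$. Truncate each entry of $p$ to $[-1-\varepsilon,\,1+\varepsilon]$ to obtain $\bar p$. The *common cost* is $c=c_{\bar p}$. The *menu* at $q$ is the nonempty family
$$\mathcal M(q)=\{S\subseteq P:\ |S|=L-1,\ c(S)\le1\}.$$

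**Favorite lists.** A re-seller's favorite member of the menu changes discontinuously with $q$. We arrange for different re-sellers to revise their choices at different prices.

Let $h=\varepsilon/(4N)$, and give re-seller $i$ the grid $\Gamma_i=h(\mathbb Z+i/m)$. Using this grid in every coordinate partitions $\mathbb R^P$ into half-open cubes of side $h$. For each cube $Q$, fix a set that maximizes $U_i$ over $\bigcup_{q'\in Q}\mathcal M(q')$. Let $B_i=B_i(q)$ be the set fixed for the cube containing $q$. Define
$$\lambda_i(q)=\min\Big\{1,\ \frac{2m}h\min_{j\in P}\operatorname{dist}(q_j,\Gamma_i)\Big\}.$$
This function is continuous and vanishes on the boundaries of $i$'s cubes. Re-seller $i$ is *settled* if $\lambda_i(q)=1$.

**Prices.** With "pays for" determined by the signs of $p$, re-seller $i$ faces the prices
$$\pi_{i,j}=\begin{cases}\bar p_j&\text{if }O_i\text{ pays for }j,\\ p_j&\text{if }B_i\text{ pays for }j\text{ and }O_i\text{ does not},\\ (1+\lambda_i/\varepsilon^2)\,p_j&\text{otherwise.}\end{cases}\tag{5}$$
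Write $c_i=c_{\pi_i}$ for her personal cost.

**Lemma 3.** *The following hold at every $q$.*

1. *Each $\pi_i$ is continuous in $q$ and has the same signs as $p$. Also, $c_i(S)\ge c(S)$ for all $S$.*
2. *$U_i(B_i)\ge U_i(S)$ for all $S\in\mathcal M(q)$.*
3. *$c_i(O_i)=c(O_i)$ and $c_i(B_i)=c(B_i)\le1+\varepsilon$.*
4. *At most $N$ re-sellers are unsettled. If $i$ is settled, then for all $S$,*
$$c(S)\le c(O_i)+c(B_i)+\varepsilon^2c_i(S).$$

*Proof.* See Appendix A. ∎

### 4.4 Equilibrium

**Lemma 4.** *There are prices $q$, weights $w_i\in(0,1/\varepsilon]$, lists $A_i$ of size $L$ with the same exposures as $O$, and products $f_i,\ell_i\in A_i$, such that for every $i$:*

1. *$A_i$ and $A_i-\ell_i$ are top for the scores $w_iW_{i,j}-\pi_{i,j}$;*
2. *$c_i(A_i-f_i)\le1$;*
3. *if $w_i<1/\varepsilon$, then $c_i(A_i-\ell_i)\ge1$.*

*Proof.* See Appendix A. ∎

### 4.5 Proof of Theorem 1

Take the outcome of Lemma 4. By part 3 of that lemma and (4),
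$$w_i<1/\varepsilon\quad\Longrightarrow\quad w_i\ge w_iU_i(A_i)\ge w_iU_i(A_i-\ell_i)\ge1.\tag{6}$$

**Envy.** For every $k$, we have $c(A_k-f_k)\le c_k(A_k-f_k)\le1$. So $A_k-f_k$ is on the menu, and $U_i(A_k-f_k)\le U_i(B_i)$ for all $i$. By (3) and Lemma 3(3),
$$w_i\big(U_i(B_i)-U_i(A_i-\ell_i)\big)\le1+\varepsilon-c_i(A_i-\ell_i).$$
If $w_i<1/\varepsilon$, the right side is at most $\varepsilon$, and $w_i\ge1$. If $w_i=1/\varepsilon$, the right side is at most $2$. In both cases,
$$U_i(A_i)\ge U_i(A_k-f_k)-2\varepsilon\qquad\text{for all }k.\tag{7}$$

**Spending.** Put $d_i=1+c(O_i)-c(A_i)$. Since $A$ and $O$ have the same exposures, (2) gives
$$\sum_id_i=m.\tag{8}$$
Adding one product to a set raises its common cost by at most $1+\varepsilon$. Hence $c(A_i)\le2+\varepsilon$ for every $i$. Moreover, $c_i(A_i)\le1/\varepsilon$ by (4). If $i$ is settled, Lemma 3 therefore gives $c(A_i)\le c(O_i)+1+2\varepsilon$. Thus
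$$d_i\ge-1-\varepsilon\ \text{ for all }i,\qquad d_i\ge-2\varepsilon\ \text{ for settled }i.\tag{9}$$

**Losses.** By (3) and Lemma 3,
$$w_i\big(U_i(O_i)-U_i(A_i)\big)\le c_i(O_i)-c_i(A_i)\le c(O_i)-c(A_i)=d_i-1.\tag{10}$$

**The limit.** There are finitely many choices of $(A_i,f_i)_{i\le m}$. Fix one that occurs along a sequence $\varepsilon\to0$. Then (7) proves (a).

The set $G$ is constant along this sequence. If $w_i=1/\varepsilon$, then (10) and $c(O_i)\le2N$ give $U_i(O_i)-U_i(A_i)\le2N\varepsilon$. So once $\varepsilon$ is small enough, every $i\in G$ has $w_i<1/\varepsilon$, and hence $w_iU_i(A_i)\ge1$ by (6). For these re-sellers, $U_i(A_i)>0$ and
$$\frac{U_i(O_i)}{U_i(A_i)}=1+\frac{w_i\big(U_i(O_i)-U_i(A_i)\big)}{w_iU_i(A_i)}\le d_i .$$
At most $\min\{m-|G|,N\}$ re-sellers outside $G$ are unsettled. By (8) and (9),
$$\sum_{i\in G}\frac{U_i(O_i)}{U_i(A_i)}\le m-\sum_{i\notin G}d_i\le m+(1+\varepsilon)\min\{m-|G|,N\}+2\varepsilon m.$$
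Letting $\varepsilon\to0$ proves (b). ∎

## 5 Related Work

**EF1 under constraints:** Biswas and Barman [3] obtain EF1 under partition matroids. With exposures fixed and lists padded, our constraints form a laminar matroid on the copies of the products. Cookson and Shah [11] prove existence for laminar matroids with three agents. Our constraints also arise in repeated matching [7] and in reviewer assignment, where the method of Payan and Zick [17] is EF1 but may leave lists incomplete. For balanced allocations of single-copy goods, Kawase and Mahara [15] obtain EF1 and fPO in special cases. Cookson, Shah and Verma obtain both for all nonnegative additive utilities, as reported in [9, §1.4]. By Proposition 2, such allocations can have poor Nash welfare.

**Fairness and Nash welfare:** The closest results are those of Cookson, Ebadian and Shah [10] and of Barman and Suzuki [2]. The former keep the optimal Nash welfare and relax fairness to $\frac12$-EF1. The latter keep exact EF1 and half of the optimal Nash welfare for subadditive valuations, where the factor is tight. Their result covers our model when $L_1=R_1=0$. Theorem 2 improves the factor in that case and also allows lower bounds. For divisible goods and concave utilities, Garg, Tao and Végh [12] show that competitive equilibria attain an $e^{-1/e}$ fraction of the optimal Nash welfare. The same constant appears in [1]. Theorem 3 uses the same tension as the divisible setting, between agents with linear utilities and agents whose utilities are nearly constant.

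**Markets and rounding:** Our market descends from the pseudo-market of Hylland and Zeckhauser [14], and several of its ingredients have precedents.

- Comparing prices after deleting one item is due to Barman, Krishnamurthy and Vaish [1]. Placing a common threshold between two one-item deletions from a list, as in Lemma 2, also appears in [9].
- Mahara [16] applies a fixed-point argument to welfare weights to obtain EF1.
- Lemma 1 is the rounding of Shmoys and Tardos [19] and Budish et al. [5].
- Our price cap plays a role similar to the spending restriction of Cole and Gkatzelis [8].
- The staggered grids follow the principle that few agents need be affected by nonconvexity at any one price vector, as in Starr [20] and Budish [4].

The new element is the system of personal prices (5). It ties the equilibrium to a given allocation while keeping both feasibility and EF1 exact.

## 6 Conclusion

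Under two-sided cardinality constraints and nonnegative additive utilities, EF1 is always attainable at a cost of at most a factor $7/4$ in Nash welfare. When re-sellers far outnumber products, the worst-case cost tends to exactly $e^{1/e}$. Both upper bounds come from a theorem that makes any feasible allocation EF1 while preserving every product's exposure.

Two questions remain open. Over markets of all sizes, we have only located the worst-case price of EF1 between $e^{1/e}$ and $7/4$. We also do not know whether an allocation with these guarantees can be found in polynomial time.

## Appendix

### A Market Proofs

**Proof of Lemma 1.** Consider two families of sets of entries of an $m\times N$ matrix. The first contains, within each row $i$, all singletons and all level sets $\{j:\pi_{i,j}>\theta\}$, including the whole row. The second consists of the columns. Each family is laminar, meaning that any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular [18, Theorem 41.11].

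Constrain the sum over each member to lie between the floor and the ceiling of its value at $(x_1,\dots,x_m)$. The resulting polytope is nonempty, so it contains an integer point. This point is a $0/1$ matrix with row sums $L$ and column sums $r$, and its rows are the required roundings. ∎

**Proof of Lemma 2.** For a step function $F$ that equals $L-1$ below $\min_j\pi_j$ and $0$ above $\max_j\pi_j$, put
$$I_\pi(F)=\sum_j\max\{-\pi_j,0\}+\int_{-\infty}^{\infty}\big(F(\theta)-(L-1)\mathbf 1[\theta<0]\big)\,d\theta .$$
The integrand vanishes outside $[-\|\pi\|_\infty,\|\pi\|_\infty]$, and $I_\pi$ is monotone in $F$. Since $\pi_j=\int(\mathbf 1[\pi_j>\theta]-\mathbf 1[\theta<0])\,d\theta$, equation (2) gives
$$c_\pi(S')=I_\pi\big(\theta\mapsto|S'\cap T_\theta|\big)\qquad\text{whenever }|S'|=L-1.\tag{11}$$

Given a state, let $\mu$ be the $L$-th largest score and let $H=\{j:\sigma_j>\mu\}$. Then $|H|\le L-1$. Optimality of $x$ means that $x_j=1$ on $H$ and $x_j=0$ whenever $\sigma_j<\mu$. Define
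$$F^-(\theta)=\max\{\lceil x(T_\theta)\rceil-1,\ 0\},\qquad F^+(\theta)=\min\{\lfloor x(T_\theta)\rfloor,\ L-1-|H\setminus T_\theta|\}.$$
Let $\mathsf{Low}$ consist of the states with $I_\pi(F^-)\le1$, and let $\mathsf{High}$ consist of those with $I_\pi(F^+)\ge1$.

*The two sets cover all states.* Since $x=1$ on $H$, we have $x(T_\theta)\le L-|H\setminus T_\theta|$. Hence $\lceil x(T_\theta)\rceil-1$ is at most each of the two terms defining $F^+(\theta)$. Both terms are nonnegative, so $F^-\le F^+$. Thus $I_\pi(F^-)\le I_\pi(F^+)$, and at least one of the two conditions holds.

*Both sets are closed.* A limit of states is a state. Consider a convergent sequence of states, and fix a $\theta$ that is not an entry of the limiting price vector. Eventually, $T_\theta$ equals the set $T_\theta$ of the limit state. Since $\mu$ is continuous in $\sigma$, the set $H$ eventually contains the set $H$ of the limit state.

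The ceiling function is lower semicontinuous and the floor function is upper semicontinuous. So $\liminf F^-(\theta)$ is at least the value of $F^-(\theta)$ at the limit state, and $\limsup F^+(\theta)$ is at most the value of $F^+(\theta)$ there. The integrands are uniformly bounded and vanish outside a common bounded interval. By Fatou's lemma, $I_\pi(F^-)$ is lower semicontinuous and $I_\pi(F^+)$ is upper semicontinuous. Both sets are therefore closed.

*Roundings.* Let $S$ be a $\pi$-rounding of $x$. The singleton constraints give $H\subseteq S\subseteq\{j:\sigma_j\ge\mu\}$. Let $f$ be a product of highest price in $S$. Let $\ell$ be a product of lowest price in the nonempty set $S\setminus H$. Then $S$ and $S-\ell$ are top, which is part 1.

For every $\theta$,
$$|(S-f)\cap T_\theta|=\max\{|S\cap T_\theta|-1,\ 0\}\le F^-(\theta).$$
With (11), this proves part 2.

If $\ell\notin T_\theta$, then $|(S-\ell)\cap T_\theta|=|S\cap T_\theta|\ge\lfloor x(T_\theta)\rfloor$. If $\ell\in T_\theta$, then $S\setminus H\subseteq T_\theta$, so $|(S-\ell)\cap T_\theta|=L-1-|H\setminus T_\theta|$. In both cases $|(S-\ell)\cap T_\theta|\ge F^+(\theta)$. With (11), this proves part 3. ∎

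**Proof of Lemma 3.**

(1) Each expression in (5) has the sign of $p_j$ and has absolute value at least $|\bar p_j|$. This gives the claims about signs and costs.

In the interior of one of $i$'s cubes, $B_i$ is constant. The applicable case of (5) can then change only at $p_j=0$, where all three expressions vanish. As $q$ approaches the boundary of a cube, $\lambda_i\to0$. The last two expressions then have the same limit, so the choice of $B_i$ does not matter. Hence $\pi_i$ is continuous.

(2) This follows from the choice of $B_i$.

(3) The first case of (5) gives $c_i(O_i)=c(O_i)$.

The set $B_i$ is on the menu at some $q'$ with $\|q-q'\|_\infty\le h$. Passing from $q'$ to $q$ changes each entry of $p$, and hence of $\bar p$, by at most $2h$. It therefore changes the common cost of any set by at most $2Nh=\varepsilon/2$. So $c(B_i)\le1+\varepsilon/2$.

Consequently, every product for which $B_i$ pays has $|\bar p_j|<1+\varepsilon$. For such a product, $p_j=\bar p_j=\pi_{i,j}$. Thus $c_i(B_i)=c(B_i)$.

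(4) If $i$ is unsettled, some $q_j$ is at distance less than $h/(2m)$ from $\Gamma_i$. Distinct grids are at distance at least $h/m$ from each other. Each of the $N$ coordinates therefore accounts for at most one unsettled re-seller.

Now let $i$ be settled. The products for which $O_i$ or $B_i$ pays contribute at most $c(O_i)+c(B_i)$ to $c(S)$. Every other product has $|\bar p_j|\le\varepsilon^2|\pi_{i,j}|$, so these contribute at most $\varepsilon^2c_i(S)$. ∎

**Proof of Lemma 4.** Let $K=1/\varepsilon$, and let $r$ be the exposure vector of $O$. Define a continuous function on $\mathbb R^{3N}$ by
$$g(s)=\operatorname{dist}(s,\mathsf{High})-\operatorname{dist}(s,\mathsf{Low}),$$
where the distance to an empty set is taken to be $1$. At a state, at least one of the two distances is zero. Since both sets are closed, every state $s$ satisfies
$$g(s)\ge0\ \Rightarrow\ s\in\mathsf{Low},\qquad g(s)\le0\ \Rightarrow\ s\in\mathsf{High}.\tag{12}$$

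*The fixed point.* For $(q,w,x)\in[0,3K]^P\times[0,K]^m\times\Delta^m$, put
$$\sigma_{i,j}=w_iW_{i,j}-\pi_{i,j}(q),\qquad s_i=(x_i,\sigma_i,\pi_i(q)),\qquad z=\sum_ix_i-r.$$
Map $(q,w,x)$ to the set of triples $(q',w',x')$ such that:

- $q'_j$ is $q_j+z_j$ truncated to $[0,3K]$;
- $w'_i$ is $w_i+g(s_i)$ truncated to $[0,K]$;
- $x'_i$ maximizes $\sigma_i\cdot x'_i$ over $\Delta$.

The domain is compact and convex. The correspondence has nonempty convex values, and its graph is closed by Lemma 3(1). Kakutani's theorem gives a fixed point $(q,w,x)$. At this point each $s_i$ is a state.

*The market clears.* Each $x_i$ is a convex combination of indicator vectors of top sets of size $L$. By (4), these sets have personal cost at most $K$. Hence
$$\pi_{i,j}>K\ \Rightarrow\ x_{i,j}=0,\qquad\pi_{i,j}<-K\ \Rightarrow\ x_{i,j}=1.\tag{13}$$

Suppose $z\ne0$. The entries of $z$ sum to zero, so $z_j>0>z_k$ for some products $j$ and $k$. The fixed-point condition gives $q_j=3K$ and $q_k=0$. Thus $p_j-p_k=3K$, and one of two cases holds.

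- Suppose $p_j>K$. Every $i$ with $j\notin O_i$ has $\pi_{i,j}\ge p_j$ by (5), and so $x_{i,j}=0$ by (13). The demand for $j$ is then at most $r_j$, contradicting $z_j>0$.
- Suppose $p_k<-K$. Every $i$ with $k\in O_i$ has $\pi_{i,k}\le p_k$ by (5), and so $x_{i,k}=1$ by (13). The demand for $k$ is then at least $r_k$, contradicting $z_k<0$.

Therefore $z=0$.

*The lists.* Lemma 1 gives $\pi_i$-roundings $A_i$ with exposure vector $r$. Lemma 2 supplies $f_i$ and $\ell_i$ and gives part 1.

If $w_i<K$, the fixed-point condition gives $g(s_i)\le0$. Then $s_i\in\mathsf{High}$ by (12), which proves part 3. In this case (4) also gives $w_iU_i(A_i-\ell_i)\ge1$, so $w_i\ne0$.

Thus every $w_i$ is positive, and the fixed-point condition gives $g(s_i)\ge0$ for all $i$. By (12), every $s_i$ lies in $\mathsf{Low}$, which proves part 2. ∎

### B Lower-Bound Proofs

**Proof of Proposition 1.** The instance consists of $s$ small groups and one large group. Re-sellers value only the products of their own group. There are $n=6s+2$ products. Set $L_1=0$, $L_2=n$, $R_1=0$ and $R_2=m$, so that $N=12s+4$.

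*The large group* has $2t$ re-sellers and two products, each worth $1$ to all of them. In $O$, $t$ of these re-sellers hold both products and the others hold nothing.

Suppose some member holds both products in an EF1 allocation. Then every member needs at least one, which requires $2t+1$ copies. Only $2t$ are available. So each original holder loses a factor of at least $2$, and the group contributes at least $2t$ to (1).

*A small group* has three re-sellers, two products of type $a$ and four of type $b$. The utilities for types $(a,b)$ are $(1,0)$, $(0,1)$ and $(5,2)$, respectively. In $O$, the first re-seller holds both $a$-products, the second holds all $b$-products, and the third holds nothing. There are three cases for an EF1 allocation with the same exposures.

- The first re-seller keeps both $a$-products. Then the third needs utility at least $5$, and hence three $b$-products. The second loses a factor of at least $4$.
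- The first keeps one $a$-product and loses a factor $2$. The second cannot keep all four $b$-products, since the third would then need utility $6$ and have at most $5$. So the second loses a factor of at least $4/3$.
- The first keeps neither, and her ratio is infinite.

Each small group thus contributes at least $10/3$. The total is at least $2t+10s/3=m+s/3\ge m+N/48$. ∎

**Proof of Theorem 3.** Choose a rational $\alpha=a/b\in(0,1)$ close enough to $1/e$ that $\alpha^\alpha<e^{-1/e}+\eta$. Let $\delta=L^{-1/2}$.

There are $aL$ premium products and $(b-a)L$ ordinary products. There are $aR$ specialists, who value premium products at $1$ and ordinary products at $0$. The other $(b-a)R$ re-sellers are generalists, who value them at $1+\delta$ and $1$.

Split the specialists into $a$ groups of size $R$, and give every member of a group the same block of $L$ premium products, using a different block for each group. Do the same for the generalists with the ordinary products. This allocation is feasible and gives everyone utility $L$, so $\mathrm{OPT}\ge L$.

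Now let $A$ be feasible and EF$t$, and let $y_i$ count the premium products in $A_i$. A generalist $k$ values $A_i$ at $L+\delta y_i$. Hence $\delta(y_i-y_k)\le t(1+\delta)\le2t$ for all $i$.

Let $\bar y$ be the average of $y_i$ over the specialists. Every generalist holds at least $\bar y-2t\sqrt L$ premium products. There are $\alpha Lm$ premium copies in total, so $\bar y\le\alpha L+2t\sqrt L$. By the AM–GM inequality,
$$\mathrm{NSW}(A)\le\bar y^{\,\alpha}\big((1+\delta)L\big)^{1-\alpha}\le(\alpha+2t\delta)^\alpha(1+\delta)\,L .$$
For large $L$, chosen independently of $R$, this is at most $(e^{-1/e}+\eta)L$. ∎

**Proof of Proposition 2.** There are $2L$ products, with the following utilities.

| | one star product | two medium products | $2L-3$ plain products |
|---|---|---|---|
| Re-seller 1 | $L+2$ | $2$ | $1$ |
| Re-seller 2 | $L$ | $1$ | $0$ |

Giving the star and both medium products to re-seller 2 shows that $\mathrm{OPT}^2\ge L(L+2)$.

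Suppose re-seller 2 holds the star in a feasible EF1 allocation. She cannot also hold both medium products. Otherwise re-seller 1 would have utility $L$, and would value the other list at $L+1$ even without the star. So re-seller 1 holds a medium product, and re-seller 2 holds a plain product because $L\ge3$.

For small $\gamma>0$, let re-seller 2 give up $\gamma$ of the star and $(L-1)\gamma$ of that plain product in exchange for $L\gamma$ of that medium product. All row and column sums are preserved. Her utility is unchanged, while that of re-seller 1 rises by $\gamma$. So the allocation is not fPO.

In every feasible EF1 and fPO allocation, re-seller 1 therefore holds the star. If she also holds $k\in\{0,1,2\}$ medium products, the product of the two utilities is $(2L+1+k)(2-k)\le4L+2$. Hence
$$\frac{\mathrm{NSW}(A)^2}{\mathrm{OPT}^2}\le\frac{4L+2}{L(L+2)}\le\frac4L.\qquad∎$$
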